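# Exact Conditions for Secure State Estimation with Asynchronous Measurements under Data and Time-stamp Manipulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the state of a continuous-time linear Gaussian system can be estimated with bounded error from asynchronous samples under attack. The attacker controls $p$ sensors completely and shifts the clocks of $q$ others by a bounded amount. For any family of sampling schedules with a minimum spacing, we define a detectability margin. If it is positive, one estimator keeps every moment of the error bounded. If it is zero and the noise is nondegenerate, no estimator is secure. We then obtain two eigenvector tests, both exact for nondegenerate noise. When each sensor guarantees only an average sampling rate, it counts toward an unstable mode precisely when it observes that mode and samples above its Nyquist rate. Under Poisson sampling, frequencies play no role, and we find the critical moment of the error. Under the first test, if the unstable eigenvalues have geometric multiplicity one, a median-type estimator needs no search over sensor subsets. An example shows that the non-pathological sampling assumption of earlier work is not sufficient for any estimator.

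## I. Introduction

Power grids and other networked infrastructures are monitored by sensors that run on separate clocks and report over shared channels. Each report carries a value and a time-stamp, and an intruder can falsify either. The operator therefore needs to know how many sensors are required and how fast each must sample.

Li, Nguyen, Teixeira, Mo and Johansson [1] formulated this problem for $p$ corrupted sensors. Their main theorem [1, Theorem 2] asserts that a median of local observers has bounded error expectation and covariance. Its principal hypotheses are geometric multiplicity one for all eigenvalues, $2p$-sparse observability, and bounded, non-pathological sampling intervals. We replace these by a necessary and sufficient condition, against a stronger attacker. The first two hypotheses are more than is needed. The third is too weak, and Example 1 shows that the theorem fails as stated.

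**Related works:** For synchronous periodic sampling, $2p$-sparse observability characterizes exact reconstruction [3], [4], and $2p$-sparse detectability characterizes bounded-error estimation [5]. Voting over eigenspaces is efficient under geometric multiplicity one [6]. The sequel [2] of [1] recovers the Kalman estimate in the absence of attacks, but retains the three hypotheses above. Gootzen and Chong [7] give sufficient matrix inequalities for Lur'e systems with nonuniform but synchronous samples. Clock attacks have been studied for smart grids [8] and for transmission scheduling [9].

Without attacks, irregular samples preserve observability above a critical density [10], [11]. Park and Sahai [12] show that random dithering makes the critical erasure probability depend only on the largest growth rate. Sufficient Poisson rates for bounded expected covariance appear in [13]. We know of no earlier exact condition that combines sensor corruption with asynchronous sampling or clock offsets.

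Our contributions are the following. Every necessity statement assumes nondegenerate noise.

1. Theorem 1 characterizes secure estimation for any system matrix and any family of schedules with a minimum spacing, including a single given schedule. It bounds all error moments at all times.
2. Theorem 2 gives the exact region of per-sensor sampling rates, even if the attacker chooses the sampling times of all sensors subject to those rates. Under geometric multiplicity one, at most $mn$ linear programs per estimate suffice, for $m$ sensors and $n$ states.
3. Theorem 3 gives the exact critical moment under Poisson sampling.
4. In all three conditions, a bounded clock offset on a sensor either costs nothing or counts as full corruption, however small the bound. A linear condition decides which.

We borrow several ideas. Fitting over sensor subsets, and splitting a sensor set between two indistinguishable attacks, are standard [3]–[5]. Mode-wise voting comes from [1], [6], and successive cancellation of modes is used in [12]. Lemma 3 combines the sublevel-set argument of Friedland and Yomdin [14] with a zero count obtained by Voorhoeve's method [15].

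*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|X\|_{L^r}=(\mathbb E\|X\|^r)^{1/r}$. An eigenvalue $\lambda$, or a complex eigenpair $(\lambda,\xi)$, is *unstable* if $\operatorname{Re}\lambda\ge0$. A maximum over the empty set is zero. The constant $K$ may change between lines, but never depends on time or on the attack.

## II. Problem Formulation and Preliminaries

This section describes the plant and its sampling, then the attacker, and then the estimation problem.

### A. State estimation with asynchronous measurements

The state $x(t)\in\mathbb R^n$ obeys
$$dx=Ax\,dt+dw,$$
where $w$ is a Wiener process with covariance $Qt$, and $x(0)$ is Gaussian and independent of $w$. Sensor $i\in\mathcal I=\{1,\dots,m\}$ has a locally finite set of time-stamps $\Gamma_i\subset[0,\infty)$. Without attack it sends the triples
$$(i,\;u,\;C_ix(u)+v_i(u)),\qquad u\in\Gamma_i,$$
with $C_i\in\mathbb R^{1\times n}$. We call $\Gamma=(\Gamma_1,\dots,\Gamma_m)$ a *schedule* and consider two sampling models.

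- **Model S.** The schedule belongs to a given nonempty family $\mathfrak S$ in which the stamps of each sensor are at least $\delta>0$ apart. The noise is $v_i(u)=R_i(u)^{1/2}\nu_{i,\lfloor u/\delta\rfloor}$, where the $\nu_{i,k}$ are independent standard Gaussians, independent of $x$. For a deterministic schedule this is ordinary independent noise.
- **Model P.** The $\Gamma_i$ are independent Poisson processes with rates $\rho_i>0$. Given $\Gamma$, the $v_i(u)$ are independent centered Gaussians with variances $R_i(u)$. The schedule and the noise are independent of $x$.

**Assumption 1** (in force throughout). $R_i(u)\le\bar R$ for all $i,u$.

**Assumption 2** (nondegenerate noise, used only for converses). $Q\succ0$, and $R_i(u)\ge\underline R>0$ for all $i,u$.

### B. Measurement-data and time-stamp manipulation

Fix integers $p,q\ge0$ and an offset bound $\tau>0$.

**Definition 1.** An *attack* selects sets $\mathcal C,\mathcal K\subseteq\mathcal I$, constant in time, with $|\mathcal C|\le p$ and $|\mathcal K|\le q$. It acts as follows.

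1. The stream of each $i\in\mathcal C$ is replaced by an arbitrary locally finite stream.
2. Each $i\in\mathcal K\setminus\mathcal C$ sends $(i,u,C_ix(u')+v_i(u))$ for $u\in\Gamma_i$. The attacker chooses the true sampling instant $u'\ge0$ subject to $|u'-u|\le\tau$.
3. In Model S, the attacker also chooses $\Gamma\in\mathfrak S$.

All choices may depend measurably on the entire realization.

The first item contains the four manipulations of [1, Definition 1]. The setting of [1] thus corresponds to $q=0$ and a single schedule.

### C. Secure estimation problem

An estimator $\hat x(t)$ is a measurable function of the received triples with stamps in $[0,t]$. As in [1], a buffer takes care of their arrival order. Put $\varepsilon(t)=\hat x(t)-x(t)$.

**Problem 1.** Find a *secure* estimator, meaning one with
$$\sup_{\text{attacks}}\ \sup_{t\ge0}\ \mathbb E\|\varepsilon(t)\|^2<\infty .$$

This is equivalent to uniform bounds on the expectation and the covariance of the error.

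## III. Secure Estimation Design

We first decompose the state and define the margin. We then give the estimator and the main theorem, and finally evaluate the margin under rate guarantees and under Poisson sampling.

### A. Preliminaries on the unstable subspace

Let $\lambda_1,\dots,\lambda_d$ be the distinct unstable eigenvalues with $\omega_j=\operatorname{Im}\lambda_j\ge0$, ordered so that $\omega_1\le\dots\le\omega_d$. We assume $d\ge1$, since otherwise $\hat x=0$ is secure. Let $\Pi_j$ be the real spectral projector for $\{\lambda_j,\bar\lambda_j\}$, and set
$$\Pi=\sum_j\Pi_j,\qquad \mathbb U_j=\operatorname{range}(\Pi_1+\dots+\Pi_j),\qquad \mathbb U=\mathbb U_d .$$
Backward propagation on $\mathbb U$ grows at most polynomially:
$$\|e^{-As}\Pi\|\le K(1+s)^{n-1},\qquad s\ge0. \tag{1}$$

Let $O_i$ be the observability matrix of $(A,C_i)$. Its kernel is invariant under every polynomial $M$ in $A$, including $\Pi_j$ and $e^{As}$. Hence $O_iM=O_iMO_i^\dagger O_i$, and
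$$\|O_iMz\|\le K\|M\|\,\|O_iz\|. \tag{2}$$
We also use the fact that a nonzero invariant subspace contains an eigenvector after complexification.

The *clock-sensitive* sensors are
$$\mathcal D=\{i:C_iA\Pi\ne0\}.$$
Let $\mathfrak F$ consist of the sets $\mathcal C\cup\mathcal K$ with $|\mathcal C|\le p$, $|\mathcal K|\le q$ and $\mathcal K\subseteq\mathcal D$. Let $\mathfrak F_2$ consist of the unions of two members of $\mathfrak F$. Both families are closed under taking subsets, and
$$N\in\mathfrak F_2\iff |N|-\min\{2q,|N\cap\mathcal D|\}\le2p. \tag{3}$$

Put $\varphi(s)=(1+s)^{n+1}$ and $\mathcal I_0=\mathcal I\cup\{0\}$. For $z\in\mathbb U$ define
$$|z|_{i,t}=\max_{u\in\Gamma_i\cap[0,t]}\frac{|C_ie^{A(u-t)}z|}{\varphi(t-u)}\quad(i\in\mathcal I),\qquad |z|_{0,t}=\frac{\|e^{-At}z\|}{\varphi(t)} .$$
The index $0$ represents prior information about $x(0)$.

**Definition 2.** The *margin* of $\Gamma$ at time $t$ is the positive number
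$$\mu_t(\Gamma)=\min_{F\in\mathfrak F_2}\ \min_{z\in\mathbb U,\,\|z\|=1}\ \max_{i\in\mathcal I_0\setminus F}|z|_{i,t}.$$
In Model S we write $\mu=\inf_{\Gamma\in\mathfrak S}\inf_{t\ge0}\mu_t(\Gamma)$.

### B. Secure estimation with asynchronous measurements

Define the residuals $J_{0,t}(z)=|z|_{0,t}$ and
$$J_{i,t}(z)=\max\left\{\frac{|y-C_ie^{A(u-t)}z|}{\varphi(t-u)}:\ (i,u,y)\text{ received},\ 0\le u\le t\right\}.$$
The estimator is
$$\hat x(t)\in\arg\min_{z\in\mathbb U}\ \min_{F\in\mathfrak F}\ \max_{i\in\mathcal I_0\setminus F}J_{i,t}(z). \tag{4}$$
For each $F$ this is a coercive convex program. Ties, here and below, are broken by a fixed measurable rule. The estimator needs no knowledge of $Q$, $R_i$, $\tau$ or the sampling model.

**Remark 1.** Estimator (4) stores the past, enumerates $\mathfrak F$, and estimates the stable modes by zero. It establishes exactly when security is possible, but we do not claim optimal constants. Algorithm 1 avoids the enumeration and the growing memory under additional hypotheses.

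### C. Main result

Define the noise level
$$\sigma_t=\frac{\|x(0)\|_{L^2}}{\varphi(t)}+\sqrt{\operatorname{tr}Q}+\sqrt{\bar R\log\big(m(2+1/\delta)\big)} .$$

**Theorem 1** (secure estimation). *Consider Model S.*

*(a) If $\mu>0$, then under every attack estimator (4) satisfies*
$$\|\varepsilon(t)\|_{L^r}\le K\sqrt r\,(1+2/\mu)\,\sigma_t,\qquad t\ge0,\ r\ge2,$$
*where $K$ depends only on $A$, $\max_i\|C_i\|$ and $\tau$.*

*(b) If $\mu=0$ and Assumption 2 holds, then for every estimator and every $M>0$ there are an attack and a time $t$ with $\mathbb P(\|\varepsilon(t)\|\ge M)\ge1/8$. The attack uses a deterministic schedule and reads the state only once, before it acts.*

The proof rests on two facts:

1. The true state has small residuals outside one member of $\mathfrak F$.
2. A deviation that is nearly invisible outside a member of $\mathfrak F_2$ can be hidden from every estimator.

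For the first, let $F^*=\mathcal C\cup(\mathcal K\cap\mathcal D)\in\mathfrak F$ and
$$\Xi_t=\|(I-\Pi)x(t)\|+\max_{i\in\mathcal I_0\setminus F^*}J_{i,t}(\Pi x(t)).$$

**Lemma 1.** *Let $r\ge2$. In Model S, $\|\Xi_t\|_{L^r}\le K\sqrt r\,\sigma_t$, with $K$ as in Theorem 1(a). In Model P, $\|\Xi_t\|_{L^r}$ is bounded uniformly over times and attacks.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *Let Assumption 2 hold. Fix $F\in\mathfrak F_2$, numbers $L,B\ge1$, and a Lipschitz function $h:(-\infty,0]\to\mathbb R^n$ that vanishes on $(-\infty,-L]$. There is $t^*$ with the following property.*

*Let $t\ge t^*$, and let $\Gamma$ be a deterministic schedule with independent measurement noises and at most $B$ samples stamped in $(t-L-1,t]$. Suppose that*
$$\int_{-L}^0\|Q^{-1/2}(\dot h-Ah)\|^2ds+\frac1{\underline R}\sum_{i\notin F}\ \sum_{u\in\Gamma_i,\,u\le t}|C_ih(u-t)|^2\le1. \tag{5}$$
*Then there are two attacks with schedule $\Gamma$ such that every estimator satisfies*
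$$\mathbb P_1\big(\|\varepsilon(t)\|\ge\tfrac12\|h(0)\|\big)+\mathbb P_2\big(\|\varepsilon(t)\|\ge\tfrac12\|h(0)\|\big)\ge\tfrac14 .$$

*Proof.* Partition $F$ into $F_1,F_2\in\mathfrak F$. Partition each $F_k$ into $\mathcal C_k$ and $\mathcal K_k\subseteq\mathcal D$, of sizes at most $p$ and $q$. Let $Y$ denote the data stamped up to $t$.

*Step 1: idealized attacks.* The first idealized attack adds $C_ih(u-t)$ to the samples of $F_1$. The second subtracts it from the samples of $F_2$.

In the second experiment, add the drift $(\dot h-Ah)(u-t)$ to $w$, so that $x(u)$ becomes $x(u)+h(u-t)$. Also subtract $C_ih(u-t)$ from $v_i(u)$ for $i\notin F$. These shifts turn the pair $(Y,x(t)-h(0))$ of the second experiment into the pair $(Y,x(t))$ of the first.

By the Cameron–Martin formula and (5), the shifts have relative entropy at most $1/2$. By Pinsker's inequality, the laws of the two pairs are within $1/2$ in total variation.

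*Step 2: clock offsets reproduce the added values.* On $\mathcal C_k$ the idealized attack is admissible. To imitate it on $\mathcal K_k$, the attacker reads $x(t_0)$ at $t_0=t-L-1$. For $i\in\mathcal K_k$ put
$$f(u)=C_ie^{A(u-t_0)}x(t_0),\qquad V^2=\int_0^{t_0}\|C_iAe^{As}\|^2ds .$$
The function $C_iAe^{As}\Pi$ is a nonzero exponential polynomial with unstable exponents, so it is not square integrable. Hence $V\to\infty$ as $t\to\infty$.

For $u\in[t_0,t+1]$, the variable $f'(u)$ is Gaussian with variance at least $\lambda_{\min}(Q)e^{-2\|A\|(L+2)}V^2$. For $t_0\ge1$ we have $\|C_iAe^{At_0}\|\le e^{\|A\|}V$, and therefore
$$\|C_iA^{j+1}x(t_0)\|_{L^2}\le K\|A\|^jV,\qquad j\ge0 .$$
Expanding the exponential gives $\mathbb E\sup_{[t_0,t+1]}|f''|\le KV$.

Let $\eta=V^{-3/4}$, which is below $\min\{1,\tau\}$ for large $t$. Then $\eta|f'(u)|\to\infty$ in probability, uniformly in $u$, while $\eta^2\sup|f''|\to0$ in probability. Apply Taylor's formula and the intermediate value theorem at each of the at most $B$ stamps $u\in(t-L,t]$. With probability tending to one, uniformly in $\Gamma$, each has an instant $u'\in[u-\eta,u+\eta]$ with
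$$f(u')=f(u)\pm C_ih(u-t),$$
where the sign is that of the idealized attack. The attacker takes the least such $u'$, and takes $u'=u$ if there is none.

*Step 3: comparison.* Condition on the state and the noises up to $t_0$, on the event that all these instants exist. The samples stamped in $(t_0,t]$, together with $x(t)$, form a Gaussian vector of dimension at most $B+n$. Its mean is the same under the real and the idealized attack.

The two covariances differ by $o(1)$ uniformly. Indeed $\eta\to0$, and the covariance function of $\int_{t_0}^ue^{A(u-s)}dw(s)$ is continuous and depends only on the times elapsed since $t_0$. The idealized covariance is uniformly bounded and uniformly positive definite, because the samples carry independent noises of variance at least $\underline R$ and $x(t)$ has a fixed positive definite conditional covariance.

For large $t$, the law of $(Y,x(t))$ under each real attack is therefore within $1/8$ of its idealized law. The pairs of Step 1 are then within $3/4$ under the real attacks. With $H=\|h(0)\|/2$, this gives
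$$\mathbb P_1(\|\varepsilon(t)\|\ge H)+\mathbb P_2(\|\varepsilon(t)+h(0)\|<H)\ge\tfrac14 .$$
The second event implies $\|\varepsilon(t)\|\ge H$. ∎

**Proof of Theorem 1.** (a) Let $\hat F$ attain the minimum in (4). The pair $(\Pi x(t),F^*)$ is feasible, so the optimal value is at most $\Xi_t$. The triangle inequality gives
$$|\hat x(t)-\Pi x(t)|_{i,t}\le2\Xi_t,\qquad i\in\mathcal I_0\setminus(\hat F\cup F^*).$$
Since $\hat F\cup F^*\in\mathfrak F_2$, every realization in either model satisfies
$$\|\varepsilon(t)\|\le\big(1+2/\mu_t(\Gamma)\big)\,\Xi_t . \tag{6}$$
Lemma 1 now gives (a).

(b) After passing to a subsequence, there are $F\in\mathfrak F_2$, schedules $\Gamma^k\in\mathfrak S$, times $t_k$ and unit vectors $z_k\to z$ in $\mathbb U$ with $\max_{i\in\mathcal I_0\setminus F}|z_k|_{i,t_k}\to0$. The term $i=0$ forces $t_k\to\infty$. For each fixed $W>0$,
$$\max\big\{|C_ie^{A(u-t_k)}z|:\ i\notin F,\ u\in\Gamma_i^k\cap[t_k-W,t_k]\big\}\to0. \tag{7}$$

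Fix $L\ge1$. By (1), the function $e^{-s/L}\|e^{-As}z\|$ attains its maximum over $s\ge0$ at some $s_0$. The unit vector $z'=e^{-As_0}z/\|e^{-As_0}z\|$ then satisfies $\|e^{As}z'\|\le e$ on $[-L,0]$. Take
$$h(s)=c\sqrt L\,(1+s/L)\,e^{As}z',\qquad -L\le s\le0. \tag{8}$$
Here $\dot h-Ah=cL^{-1/2}e^{As}z'$. With $c^2=\lambda_{\min}(Q)/(2e^2)$, the integral in (5) is at most $1/2$.

At $t=t_k-s_0$ we may take $B=m((L+1)/\delta+1)$, and the sum in (5) tends to zero by (7). For large $k$, Lemma 2 gives an attack under which the error is at least $c\sqrt L/2$ with probability at least $1/8$. Since $L$ is arbitrary, (b) follows. ∎

### D. Guaranteed sampling rates

Fix $T_i\ge2\delta$ and $b\ge1$. Let $\mathfrak S(T,b)$ contain all $\delta$-separated schedules such that
$$|\Gamma_i\cap[s,s']|\ge(s'-s)/T_i-b,\qquad 0\le s\le s',\ i\in\mathcal I .$$
This includes the schedules whose first stamp and sampling intervals are at most $T_i$. Larger values of $b$ allow bursts of denial-of-service on every channel. For an eigenpair define
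$$N(\lambda,\xi)=\{i:\ C_i\xi\ne0,\ \ T_i\,|\operatorname{Im}\lambda|<\pi\}.$$

**Theorem 2** (rate region). *Consider Model S with $\mathfrak S=\mathfrak S(T,b)$.*

*(a) The margin $\mu$ is positive if and only if every unstable eigenpair satisfies*
$$|N(\lambda,\xi)|\ \ge\ 2p+1+\min\{2q,\ |N(\lambda,\xi)\cap\mathcal D|\}. \tag{9}$$
*Thus (9) is sufficient for secure estimation, and necessary under Assumption 2.*

*(b) Suppose (9) holds and the unstable eigenvalues have geometric multiplicity one. Then Algorithm 1 below satisfies $\|\varepsilon(t)\|_{L^r}\le K\sqrt r\,\sigma_t$ for all attacks, $t\ge0$ and $r\ge2$.*

The algorithm uses the window length
$$\ell=\max\left\{\frac{n+b+2}{1/T_i-\omega_j/\pi}:\ T_i\omega_j<\pi\right\}$$
and the sets $N_j=N(\lambda_j,\xi_j)$, where $\xi_j$ is an eigenvector of $\lambda_j$.

**Algorithm 1** (fusion from the fastest mode to the slowest). If $t<\ell$, output $0$. Otherwise do the following for $j=d,\dots,1$, and output $\sum_j\hat z_j$.

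1. For each $i\in N_j$, find $\zeta_i\in\mathbb U_j$ minimizing
$$\max\Big|y-C_ie^{A(u-t)}\Big(\zeta_i+\sum_{l>j}\hat z_l\Big)\Big|,$$
where the maximum is over the triples $(i,u,y)$ with $u\in[t-\ell,t]$. If there are none, or more than $\ell/\delta+1$, set $\zeta_i=0$.
2. For each coordinate $k$, let $a_k$ be the least number with $\{i\in N_j:[\Pi_j\zeta_i]_k\le a_k\}\notin\mathfrak F$.
3. Set $\hat z_j=\Pi_ja$.

In total, step 1 solves at most $mn$ linear programs, each with at most $n+1$ variables and $2(\ell/\delta+1)$ constraints. Step 2 needs only sorting and counting.

Let $\kappa>0$ satisfy
$$\frac1\delta\int_s^{s+\delta}|C_ie^{Au}z|^2du\ge\kappa^2\|O_iz\|^2\qquad\text{for all }i,\ z\text{ and }s\in[-\ell,0].$$
Such a $\kappa$ exists by compactness, since both quadratic forms have kernel $\ker O_i$.

**Lemma 3.** *Let $\Gamma\in\mathfrak S(T,b)$, $t\ge\ell$, $T_i\omega_j<\pi$ and $z\in\mathbb U_j$. Then*
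$$\max_{u\in\Gamma_i\cap[t-\ell,t]}|C_ie^{A(u-t)}z|\ge\kappa\|O_iz\| .$$

*Proof.* See Appendix B. ∎

**Proof of Theorem 2.** By (3), condition (9) says that $N(\lambda,\xi)\notin\mathfrak F_2$.

*Sufficiency in (a).* Fix $F\in\mathfrak F_2$ and $j$. Let $\mathcal N$ be the intersection of $\ker O_i$ over $i\notin F$ with $T_i\omega_j<\pi$. If the invariant subspace $\Pi_j\mathcal N\subseteq\mathcal N$ were nonzero, it would give an unstable eigenpair with $N(\lambda,\xi)\subseteq F$, contrary to (9). Hence some $\kappa_1>0$ satisfies
$$\max\{\|O_iz\|:\ i\notin F,\ T_i\omega_j<\pi\}\ge\kappa_1\|\Pi_jz\|\qquad\text{for all }z,j,F.$$

Let $G$ be the maximum of $\|C_ie^{As}\|$ over $i$ and $s\in[-\ell,0]$. For $t\ge\ell$ and a unit vector $z\in\mathbb U$, put
$$E_j=\varphi(\ell)\max_{i\in\mathcal I\setminus F}|z|_{i,t}+G\sum_{l>j}\|\Pi_lz\| .$$
Lemma 3, applied to $(\Pi_1+\dots+\Pi_j)z$, gives $\kappa\kappa_1\|\Pi_jz\|\le E_j$. Thus $E_{j-1}\le(1+G/(\kappa\kappa_1))E_j$, while $E_0\ge G$. Using the index $0$ for $t<\ell$, we obtain the explicit bound
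$$\mu\ \ge\ \frac1{\varphi(\ell)}\min\left\{e^{-\|A\|\ell},\ G\Big(1+\frac G{\kappa\kappa_1}\Big)^{-d}\right\}>0 .$$

*Necessity in (a).* Suppose $F=N(\lambda,\xi)\in\mathfrak F_2$. Scale $\xi$ so that $\operatorname{Re}\xi\ne0$. The trajectory $z(t)=\operatorname{Re}(e^{\lambda t}\xi)$ has norm between two positive multiples of $e^{t\operatorname{Re}\lambda}$.

For $i\notin F$, the function $C_iz(\cdot)$ either vanishes identically or vanishes on a progression with step $\pi/|\operatorname{Im}\lambda|\le T_i$. In both cases it vanishes on a progression $a_i+k\Delta_i$ with $T_i/2<\Delta_i\le T_i$ and $0\le a_i<\Delta_i$. For $i\in F$ take $a_i=0$ and $\Delta_i=T_i$. For small $\eta>0$, the stamps
$$u_{i,k}=a_i+k\Delta_i+\eta2^{-k},\qquad k\ge0,$$
form a schedule in $\mathfrak S(T,1)$. Test the margin with $z(t)/\|z(t)\|$ and use $\varphi(t)\le\varphi(u)\varphi(t-u)$. This gives
$$\mu_t(\Gamma)\le\frac K{\varphi(t)}\Big(1+\sup_{i,k}2^{-k}\varphi(u_{i,k})\Big)\to0. \tag{10}$$

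*(b).* For $t<\ell$ the claim is the Gaussian moment bound for $x(t)$. For $t\ge\ell$, put $z_j=\Pi_jx(t)$ and
$$E_j=\varphi(\ell)\Xi_t+G\sum_{l>j}\|\hat z_l-z_l\| .$$
For $i\in N_j\setminus F^*$, the candidate $z_1+\dots+z_j$ has cost at most $E_j$ in step 1. By Lemma 3,
$$\kappa\|O_i(\zeta_i-z_1-\dots-z_j)\|\le2E_j .$$
Moreover $\Pi_j\ker O_i=0$. Otherwise the complexification of $\ker O_i$ would contain $\xi_j$ or $\bar\xi_j$, although $C_i\xi_j\ne0$. Hence $\|\Pi_j\zeta_i-z_j\|\le KE_j$.

The sensors whose $k$-th value is at most $a_k$ do not form a member of $\mathfrak F$, so one of them lies outside $F^*$. Those with value below $a_k$ do form a member of $\mathfrak F$. Since $N_j\notin\mathfrak F_2$, some sensor outside $F^*$ has value at least $a_k$. Thus $a_k$ lies between two accurate values, and $\|\hat z_j-z_j\|\le KE_j$. Downward induction gives $\|\varepsilon(t)\|\le K\Xi_t$, and Lemma 1 applies. ∎

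**Remark 2** (comparison with [1]). Let $q=0$ and $T_i=T_{\max}$ for all $i$.

- If $T_{\max}\omega_d<\pi$, then (9) is exactly $2p$-sparse detectability. Nothing is required of the stable modes.
- If $T_{\max}\omega_d\ge\pi$, then (9) fails for any number of sensors. Excluding a countable set of pathological intervals does not help, since for all but countably many $\eta$ the stamps $u_{i,k}$ and their differences within each sensor avoid that set.
- For a deterministic schedule with intervals at most $T_{\max}$, sufficiency needs no minimum spacing. Discarding every stamp within $\delta$ of the last one retained leaves intervals of at most $T_{\max}+\delta$, and (9) persists for small $\delta$.

**Remark 3** (the cost of clock attacks). If $A\Pi=0$, then $\mathcal D=\varnothing$ and the conditions do not depend on $q$. If $A\Pi\ne0$, its complexified range contains an eigenvector that only sensors in $\mathcal D$ observe. Condition (9) then demands $2p+2q+1$ sensors for that eigenvector, however small $\tau$ is.

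### E. Poisson sampling

Write $\rho(S)=\sum_{i\in S}\rho_i$, and define
$$\gamma=\min_{(\lambda,\xi)\text{ unstable}}\ \min_{F\in\mathfrak F_2}\ \frac{\rho(\{i\notin F:\ C_i\xi\ne0\})}{\operatorname{Re}\lambda},$$
with $0/0=0$ and $c/0=\infty$ for $c>0$.

**Theorem 3** (critical moment). *Consider Model P and let $0<r<\infty$.*

*(a) If $r<\gamma$, then estimator (4) keeps $\mathbb E\|\varepsilon(t)\|^r$ bounded uniformly over times and attacks.*

*(b) If $r\ge\gamma$ and Assumption 2 holds, then no estimator does. The attacks used know the realized schedule.*

*In particular, under Assumption 2 a secure estimator exists if and only if $\gamma>2$.*

**Lemma 4.** *If $O_iz\ne0$ and $0<\eta<1$, then the set $\{s:|C_ie^{As}z|\le\eta\|O_ie^{As}z\|\}$ has measure at most $K\eta^{1/n}$ in every unit interval, with $K$ independent of $z$ and $\eta$.*

*Proof.* See Appendix C. ∎

**Proof of Theorem 3.** (a) Fix $g\in(r,\gamma)$ and $\beta>0$ with $g/\gamma\le1-3\beta$. Put $B=\lceil2n(n+g)/\beta\rceil$. We show that, for large $\theta$ and uniformly in $t$,
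$$\mathbb P\big(\mu_t(\Gamma)<e^{-\theta}\big)\le K\theta^Be^{-g\theta}. \tag{11}$$
Then $1/\mu_t(\Gamma)$ has a uniformly bounded moment of some order above $r$. Part (a) follows from (6), Lemma 1 and Hölder's inequality.

*Step 1: reduction to finitely many events.* Call $(j,S)$ admissible if $S\ne\varnothing$ and $\operatorname{Re}\lambda_j/\rho(S)\le1/\gamma$. Given $F\in\mathfrak F_2$ and a unit vector $z\in\mathbb U$, choose $j$ with $\Pi_jz\ne0$ and let $S=\{i\notin F:O_i\Pi_jz\ne0\}$. The invariant subspace generated by $\Pi_jz$ gives an eigenvector with $C_i\xi=0$ outside $F\cup S$. Since $\gamma>0$, the pair $(j,S)$ is admissible.

The relations $O_i\Pi_jz\ne0$ persist near $z$. By compactness, there is $c>0$ such that for each $F$ the unit sphere of $\mathbb U$ is covered by the sets
$$Z_{j,S}=\{z\in\mathbb U:\ \|z\|=1,\ \|O_i\Pi_jz\|\ge c\text{ for all }i\in S\}$$
with $(j,S)$ admissible and $S\cap F=\varnothing$. It suffices to fix an admissible pair and bound the probability of
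$$\mathcal E=\{\text{some }z\in Z_{j,S}\text{ has }|z|_{i,t}<e^{-\theta}\text{ for all }i\in S\cup\{0\}\}.$$

*Step 2: the signal stays visible over a long window.* Let $L=g\theta/\rho(S)$, so that $L\operatorname{Re}\lambda_j\le(1-3\beta)\theta$. Inequality (2) with $M=e^{As}\Pi_j$ gives $c\le K\varphi(s)e^{s\operatorname{Re}\lambda_j}\|O_ie^{-As}z\|$. For large $\theta$, therefore,
$$\|O_ie^{-As}z\|\ge e^{-(1-2\beta)\theta},\qquad z\in Z_{j,S},\ i\in S,\ 0\le s\le L. \tag{12}$$
If $t\le L$, this contradicts $|z|_{0,t}<e^{-\theta}$ for large $\theta$, so $\mathcal E$ is empty. Assume $t>L$.

*Step 3: many samples cannot all miss it.* Take an $e^{-\theta}$-net inside $Z_{j,S}$ with at most $(3e^\theta)^n$ points. On $\mathcal E$, by (1) and (12), some net point $z'$ satisfies
$$|C_ie^{A(u-t)}z'|\le K\varphi(L)e^{-\theta}\le e^{-\beta\theta}\|O_ie^{A(u-t)}z'\|$$
at every stamp $u\in[t-L,t]$ of every $i\in S$.

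For fixed $z'$, the number of stamps with this property is Poisson. By Lemma 4, its mean is at most $K(L+1)e^{-\beta\theta/n}\le e^{-\beta\theta/(2n)}$. The probability that this number reaches $B$ for some net point is at most
$$(3e^\theta)^ne^{-B\beta\theta/(2n)}\le3^ne^{-g\theta}.$$
Otherwise $\mathcal E$ forces the sensors of $S$ to have fewer than $B$ stamps in $[t-L,t]$. This has probability at most $K\theta^Be^{-g\theta}$, which proves (11).

(b) Let $(\lambda,\xi)$ and $F$ attain $\gamma$, with $z=\operatorname{Re}\xi\ne0$, and put $S=\{i\notin F:C_i\xi\ne0\}$. We apply Lemma 2 conditionally on $\Gamma$.

If $S=\varnothing$, use (8) with $z'=z$. The sum in (5) vanishes. Since $e^{As}z$ is bounded for $s\le0$, a small $c$ independent of $L$ gives (5). Choose $B$ so that the sample count condition holds with probability at least $1/2$. The worst-case $r$-th moment is then at least a constant times $L^{r/2}$ for every $L$.

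If $S\ne\varnothing$, then $\alpha=\operatorname{Re}\lambda>0$ and $r\alpha\ge\rho(S)$. For integers $L\ge1$ take
$$h_L(s)=c\min\{1,s+L\}\,e^{A(s+L)}z,\qquad -L\le s\le0 .$$
A small $c$ independent of $L$ makes the integral in (5) at most $1$, and $\|h_L(0)\|\ge c_1e^{\alpha L}$ with $c_1>0$.

Let $\mathcal E_L$ be the event that the last stamp of $S$ up to $t$ lies in $(t-L-1,t-L]$, and that at most $B_L$ samples are stamped in $(t-L-1,t]$. These events are disjoint, and the sum in (5) vanishes on $\mathcal E_L$. For suitable $B_L$ and all $t\ge L+1$,
$$\mathbb P(\mathcal E_L)\ge\tfrac12\big(1-e^{-\rho(S)}\big)e^{-\rho(S)L}.$$
Given $M$, take $t$ large enough for Lemma 2 to apply to $L=1,\dots,M$, and use its two attacks on each $\mathcal E_L$. Then
$$\mathbb E_1\|\varepsilon(t)\|^r+\mathbb E_2\|\varepsilon(t)\|^r\ge c_2\sum_{L=1}^Me^{(r\alpha-\rho(S))L}\ge c_2M,$$
with $c_2>0$ independent of $M$. ∎

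## IV. Examples

**Example 1** (non-pathological sampling is not sufficient). Take
$$A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad C_i=\begin{bmatrix}1&0\end{bmatrix},\qquad Q=I,\qquad R_i=1,$$
with $m\ge2p+1$ sensors, all sampling at $u_k=k\pi+2^{-k}-1$ for $k\ge0$. The eigenvalues are simple, the system is $2p$-sparse observable, and the intervals are below $\pi$. No difference of stamps lies in the pathological set $\pi\mathbb Z_{>0}$. The hypotheses of [1, Theorem 2] therefore hold, as does the sampling assumption of [2].

The trajectory $z(t)=(\sin(t+1),\cos(t+1))^\top$ has $|C_iz(u_k)|\le2^{-k}$. As in (10), $\mu_t(\Gamma)\to0$, even when the margin is computed with $p=q=0$. By Theorem 1(b), every estimator has unbounded mean square error without any attack. The error is also unbounded along the stamps, since otherwise prediction over intervals shorter than $\pi$ would be secure.

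The argument in [1] breaks at its Lemma 2. The observer gains required there cannot stay bounded as the interval approaches $\pi$.

**Example 2** (sensors with different rates). Let $A$ have simple eigenvalues $\alpha\pm10\sqrt{-1}$ and $\alpha\pm\sqrt{-1}$ with $\alpha>0$. Let $p=1$, $q=0$, and let Assumption 2 hold. Three sensors observe only the fast pair, and three observe both pairs.

Condition (9) holds if $T_i<\pi/10$ for the first group and $T_i<\pi$ for the second. When $T_i\ge\pi/10$ in the second group, Theorem 2 shows that none of these sensors can track its own observable subspace over all schedules. Independent local observers are then inadequate, whereas Algorithm 1 succeeds by removing the fast mode first.

Under Poisson sampling at a common rate $\rho$, we get $\gamma=\rho/\alpha$. Security is possible exactly when $\rho>2\alpha$.

**Example 3** (power networks). Consider the unforced swing dynamics used in [1], on a connected network with positive inertias, dampings and line weights. The only unstable eigenvalue is a simple zero, whose eigenvector is a common phase shift. Thus $A\Pi=0$ and $\omega_d=0$.

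With a phase sensor on each bus of the IEEE 14-bus system, Algorithm 1 tolerates $p=6$ corrupted sensors together with bounded offsets on every clock, at any positive guaranteed sampling rates.

## Appendix

### A. Proof of Lemma 1

Put $X(u)=\int_u^te^{A(u-s)}\Pi\,dw(s)$ and $X_{\rm s}(u)=\int_0^ue^{A(u-s)}(I-\Pi)\,dw(s)$. For a triple $(i,u,y)$ with $i\notin F^*$, either $u'=u$ or $C_iA\Pi=0$. In both cases
$$y-C_ie^{A(u-t)}\Pi x(t)=v_i(u)+C_i\Big[e^{Au'}(I-\Pi)x(0)+X_{\rm s}(u')+\Pi\big(w(u')-w(u)\big)-X(u)\Big].$$
Also $e^{-At}\Pi x(t)=\Pi x(0)+X(0)$ and $(I-\Pi)x(t)=e^{At}(I-\Pi)x(0)+X_{\rm s}(t)$.

Since $e^{Au'}(I-\Pi)$ decays exponentially and $\varphi(t)\le\varphi(u)\varphi(t-u)$, the terms containing $x(0)$ contribute at most $K\|x(0)\|/\varphi(t)$ to $\Xi_t$.

For the other terms, cover $[0,t]$ by the intervals $I_k=[t-k-1,t-k]\cap[0,\infty)$. We take suprema over all $u\in I_k$ and all $u'\ge0$ within $\tau$ of $u$, which removes the dependence on the attack.

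On an interval of length at most $1+2\tau$, each of $X$, $X_{\rm s}$ and the increment of $w$ is a bounded matrix function times the sum of a Gaussian vector and a Gaussian martingale. By (1) and Itô's isometry, these have $L^2$ norms at most $K(1+k)^{n-1/2}\sqrt{\operatorname{tr}Q}$. Doob's inequality and the Gaussian bound $\|\cdot\|_{L^r}\le K\sqrt r\,\|\cdot\|_{L^2}$ bound the suprema in $L^r$ by
$$K\sqrt r\,(1+k)^{n-1/2}\sqrt{\operatorname{tr}Q}.$$

In Model S, the measurement noises on $I_k$ are dominated by $\sqrt{\bar R}$ times the largest modulus among a fixed collection of at most $m(2+1/\delta)$ standard Gaussians. That maximum has $L^r$ norm at most $K\sqrt{r\log(m(2+1/\delta))}$. In Model P, bounding the maximum of $|v_i(u)|^r$ by the sum gives expectation at most $\rho(\mathcal I)(r\bar R)^{r/2}$.

Finally, $\varphi(t-u)\ge(1+k)^{n+1}$ on $I_k$, and $\sum_k(1+k)^{-3/2}<\infty$. Summing over $k$ proves both claims. ∎

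### B. Proof of Lemma 3

We first derive a classical zero count, following Voorhoeve's method [15].

**Claim.** *Let $P$ be a real polynomial of degree $N\ge1$ whose roots have imaginary parts in $[-\omega,\omega]$. A real solution $f$ of $P(d/ds)f=0$ changes sign at most $N-1+\omega\ell/\pi$ times inside an interval of length $\ell$.*

We may assume that $f\not\equiv0$ and that the roots $\chi_1,\dots,\chi_N$ have imaginary parts $-\omega=\beta_1\le\dots\le\beta_N=\omega$. For a complex solution $g$, put $g_1=g$ and $g_{k+1}=g_k'-\chi_kg_k$.

For $k\le N$ and each $s$, the condition $g_k(s)=0$ defines a complex hyperplane of solutions. As $s$ varies, these hyperplanes sweep out a null set. We can therefore approximate $f$ by solutions $g$ for which none of $g_1,\dots,g_N$ vanishes on the interval.

For such $g$, let $V_k=\int|(\arg g_k)'-\beta_k|\,ds$. Since $g_N$ is a multiple of $e^{\chi_Ns}$, we have $V_N=0$. For $k<N$, let $\psi$ be a continuous argument of $g_{k+1}/g_k$. Then
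$$(\arg g_k)'-\beta_k=\operatorname{Im}(g_{k+1}/g_k)=(\arg g_{k+1})'-\beta_k-\psi',$$
and this quantity has the sign of $\sin\psi$. Multiply by $\operatorname{sgn}\sin\psi$ and integrate. The function $\psi'\operatorname{sgn}\sin\psi$ has the primitive $\arccos\cos\psi\in[0,\pi]$, so
$$V_k\le V_{k+1}+(\beta_{k+1}-\beta_k)\ell+\pi .$$
Hence $V_1\le(N-1)\pi+2\omega\ell$.

Now let $g\to f$. Outside small neighborhoods of the zeros of $f$, the derivative $(\arg g)'$ tends to zero uniformly. Across each of the $Z$ sign changes, $\arg g$ moves by at least $\pi-o(1)$. Shrinking the neighborhoods gives $\liminf V_1\ge\pi Z+\omega\ell$, which proves the claim.

To prove the lemma, let $f(u)=C_ie^{A(u-t)}z$, and let $E$ be the maximum of $|f|$ over the $M$ stamps of sensor $i$ in $[t-\ell,t]$. The choice of $\ell$ gives
$$M\ge\ell/T_i-b\ge n+2+\omega_j\ell/\pi .$$
Suppose $|f|$ exceeds $E$ somewhere between every two consecutive stamps. For $E'$ slightly above $E$, each of these $M-1$ gaps then contains two sign changes of $f-E'$ or of $f+E'$. Both functions satisfy the claim with $N\le n+1$ and $\omega=\omega_j$. This yields $M-1\le n+\omega_j\ell/\pi$, a contradiction.

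Thus $|f|\le E$ on an entire gap, whose length is at least $\delta$. The definition of $\kappa$ gives $E\ge\kappa\|O_iz\|$. ∎

### C. Proof of Lemma 4

We use the sublevel-set estimate from [16]. If $k\ge1$ and a smooth real function satisfies $|f^{(k)}|\ge a>0$ on an interval, then $\{|f|\le\epsilon\}$ has measure at most $K_k(\epsilon/a)^{1/k}$ in that interval.

Let $f(s)=C_ie^{As}z$ and $\Phi(s)=O_ie^{As}z=(f,f',\dots,f^{(n-1)})^\top(s)$. By (2), there is $\Delta>0$, independent of $z$ and $s_0$, such that
$$\|\Phi(s)-\Phi(s_0)\|\le\frac{\|\Phi(s_0)\|}{2\sqrt n},\qquad s\in[s_0,s_0+\Delta].$$
On this interval $\|\Phi\|\le2\|\Phi(s_0)\|$, and some fixed $k\le n-1$ satisfies $|f^{(k)}|\ge\|\Phi(s_0)\|/(2\sqrt n)$.

We may assume $\eta<1/(4\sqrt n)$, since larger values are absorbed by $K$. If $k=0$, the set in the lemma misses the interval. If $k\ge1$, its measure there is at most $K\eta^{1/k}\le K\eta^{1/n}$. A unit interval is covered by $\lceil1/\Delta\rceil$ such intervals. ∎
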